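# Absolute stability and entrainment via variation bounding Hankel operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear feedback around a scalar discrete-time system whose Hankel operator is $k$-variation bounding, i.e., maps inputs with at most $k$ sign changes to outputs of the same kind. Assume that the $k+1$ dominant poles are distinct, that the feedback has a sign determined by the system, and that its gain stays below the first breakaway of these poles in the root locus. Then Aizerman's conjecture holds, even for time-varying nonlinearities, and the circle criterion is exact. If the two extreme linear loops have up to $k$ poles on or outside the unit circle and the nonlinearity is slope-restricted, every bounded solution converges to an equilibrium or entrains to the periodic forcing. The breakaway bound in this result is sharp in general. If every constant gain in the sector gives a stable $k$-variation bounding loop, Aizerman's conjecture holds without the side conditions, in both discrete and continuous time. Our main tool is a representation of the return difference as a quotient of two Zames–Falb multipliers.

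## I. INTRODUCTION

Aizerman's conjecture [1] asserts that a feedback loop is stable for every nonlinearity in a sector as soon as it is stable for every constant gain in that sector. In discrete time it fails already in order two, even for slope-restricted nonlinearities [2]. One therefore relies on sufficient tests such as the circle criterion and Zames–Falb multipliers [3], [4], which are conservative in general [5]. Two classes for which constant gains do suffice are systems with a nonnegative impulse response [6], [7] and equations whose characteristic roots all stay real and separated [8], [9]. For systems with several equilibria, convergence and entrainment have been derived from a totally positive state-space structure [10]–[12] and from invariant quadratic cones [13], [14].

Variation bounding provides a scale between these two classes. A Hankel operator is $0$-variation bounding when the impulse response has one sign, and a system of order $n$ with nonnegative poles is $(n-1)$-variation bounding. The intermediate classes admit sign-changing responses, non-minimum-phase zeros and complex poles. Following [15]–[17], Liu, Ashani and Grussler [18] characterized the strict property by $k+1$ external positivity tests. They proposed it as a basis for extending nonlinear tools such as Zames–Falb multipliers, but left open what it implies for a nonlinear loop.

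The objective of this work is to answer that question. We assume that the $k+1$ dominant poles are distinct, that the feedback has the sign singled out by the system, and that the gain lies below the first breakaway of these poles (Assumption 1). We then obtain the following.

1. Aizerman's conjecture holds for time-varying nonlinearities, and the circle criterion is necessary and sufficient (Theorem 1).
2. Under every time-varying gain, the loop has $k$ dominant modes. Their outputs are strictly positive and their growth rates lie on the root locus (Theorem 2).
3. If each extreme linear loop has at most $k$ poles on or outside the unit circle, all bounded solutions of a periodic slope-restricted loop entrain (Theorem 3). The gain bound cannot be raised in general (Proposition 3).

The side conditions hold automatically in the interior of any sector whose constant gains all give $k$-variation bounding loops. This proves Aizerman's conjecture for such sectors (Corollaries 1 and 2).

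For $k=0$, Theorem 1 is the known result for positive systems. For $k=n-1$, our setting is a discrete-time, single-gain counterpart of that of Levin [8] and Hartman [9], from whom we take the idea of separating roots by constants. To our knowledge, the results are new for all intermediate $k$. Unlike [10]–[12], we impose no sign structure on the state matrix, and Theorem 3 covers loops that fail the circle criterion for $1$-dominance [14].

Section II collects preliminaries and Section III contains the results and proofs. Examples follow in Section IV and conclusions in Section V.

## II. PRELIMINARIES

### A. Notations

We write $(k:l)=\{k,\dots,l\}$. Eigenvalues $\lambda_1(A),\dots,\lambda_n(A)$ are listed with multiplicity by decreasing modulus, with ties sorted by decreasing real part. A matrix is *Schur* if $|\lambda_1(A)|<1$. The forward shift is $(qf)(t)=f(t+1)$, and the *transform* of a sequence $f$ is $\sum_t f(t)z^{-t}$. A solution of a difference equation is *entire* if it is defined on all of $\mathbb Z$.

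For $\mu>0$, let $\ell_\mu$ be the space of sequences on $\mathbb Z$ with $\sum_t\|f(t)\|\mu^{-t}<\infty$. A rational function $F$ without poles on $|z|=\mu$ defines a bounded operator $F(q)$ on $\ell_\mu$, namely convolution with its Laurent coefficients on that circle.

### B. Variation Bounding

Throughout, $(A,b,c)$ is a minimal single-input single-output realization of order $n$, and $0\le k<n$. Its impulse response is $g(t)=cA^{t-1}b$, $t\ge1$, with transform $G(z)=c(zI-A)^{-1}b$. The *Hankel operator* is
$$(\mathcal H_gu)(t)=\sum_{\tau\ge1}g(t+\tau)u(-\tau),\qquad t\ge0 .$$
We only apply it to finitely supported inputs, so $A$ need not be Schur.

The *variation* $\mathrm S^-(u)$ is the number of sign changes of $u$ after deleting zeros, with $\mathrm S^-(0)=-1$.

**Definition 1.** $\mathcal H_g$ is *$k$-variation bounding* if $\mathrm S^-(u)\le k$ implies $\mathrm S^-(\mathcal H_gu)\le k$.

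This includes the strict property certified in [18]. Our examples use two further sufficient conditions.

- **(V1)** $\mathcal H_g$ is $k$-variation bounding if $g$ is a pointwise limit of sequences whose Hankel minors of order $k+1$ have one strict sign. This follows from [19, Theorem 5.1.1] and the lower semicontinuity of $\mathrm S^-$.
- **(V2)** $\mathcal H_g$ is $(n-1)$-variation bounding if all poles are real and nonnegative. Indeed, $\mathrm S^-(f)\le \mathrm S^-((q-\lambda)f)+1$ for $\lambda\ge0$, and $\prod_i(q-\lambda_i(A))$ annihilates every output.

### C. Lur'e Systems

We consider
$$x(t+1)=Ax(t)+b\,\varphi(t,y(t))+v(t),\qquad y(t)=cx(t). \tag{1}$$
The nonlinearity $\varphi$ *lies in the sector* $[\alpha,\beta]$ if $\varphi(t,0)=0$ and $\alpha\le\varphi(t,y)/y\le\beta$ for $y\ne0$. It *has slopes in* $[\alpha,\beta]$ if all difference quotients of $\varphi(t,\cdot)$ lie in that interval. The loop is *absolutely stable* in $[\alpha,\beta]$ if, for $v=0$, the origin is globally exponentially stable for every $\varphi$ in the sector.

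For a constant gain $\kappa$, put
$$A_\kappa=A+\kappa bc,\qquad p_\kappa(z)=\det(zI-A_\kappa)=p_0(z)\,(1-\kappa G(z)).$$
We abbreviate $\lambda_j(\kappa)=\lambda_j(A_\kappa)$ and $\lambda_j=\lambda_j(0)$. Every $(A_\kappa,b,c)$ is minimal, and $p_\kappa$ and $p_{\kappa'}$ have no common root if $\kappa\ne\kappa'$. The circle criterion is the following consequence of the Kalman–Yakubovich–Popov lemma [20].

**Proposition 1.** If $A_\alpha$ is Schur and $\operatorname{Re}(p_\beta/p_\alpha)>0$ on $|z|=1$, then there is a $P\succ0$ with $A_\kappa^{\mathsf T}PA_\kappa\prec P$ for all $\kappa\in[\alpha,\beta]$. In particular, (1) is absolutely stable in $[\alpha,\beta]$.

## III. MAIN RESULTS

Our first task is to turn variation bounding into a property of the return difference $1-\kappa G$. To this end, we remove the $k$ dominant poles by setting
$$Q(z)=\prod_{i=1}^k(\lambda_i-z),\qquad d(t)=(Q(q)g)(t),\quad t\ge1 .$$
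Related pole constraints appear in [15], [16] and, for $k=1$, in [18].

**Lemma 1.** If $\mathcal H_g$ is $k$-variation bounding, then $\lambda_1,\dots,\lambda_{k+1}$ are real and nonnegative, and $d$ is nonzero and does not change sign.

*Proof.* Inputs supported on $(-k-1:-1)$ have variation at most $k$. Hence $\mathrm S^-(w(q)g)\le k$ on $t\ge1$ for every real polynomial $w$ of degree at most $k$.

For $j\in(0:k)$, let $d_j=\prod_{i\le j}(\lambda_i-q)g$ on $t\ge1$. Its transform $D_j$ has exactly the poles $\lambda_{j+1},\dots,\lambda_n$. If $\lambda_1,\dots,\lambda_j$ are real, then $d_j$ is eventually of one sign. By Pringsheim's theorem, $|\lambda_{j+1}|$ is then a pole of $D_j$, so $\lambda_{j+1}\ge0$. Induction proves the first claim.

Now let $j\ge1$ and $0\ne f\in\operatorname{span}(d_j,\dots,d_k)$, with transform $F$. Choose $t_0$ such that $f(t_0)\neq0$ and $f$ has no sign change on $t\ge t_0$. The order of the pole $\lambda_j$ is higher in $D_{j-1}$ than in $F$. Therefore no bound $|d_{j-1}(t)|\le C|f(t)|$ holds for all $t>t_0$. For $\lambda_j>0$, such a bound would give $|D_{j-1}(z)|\le C|F(z)|+C'$ as $z\downarrow\lambda_j$. For $\lambda_j=0$, the support of $d_{j-1}$ extends beyond that of $f$.

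Take $\eta>0$ so small that $f\pm\eta d_{j-1}$ has the sign of $f$ at all $t\le t_0$ with $f(t)\ne0$. There is a $t_1>t_0$ with $\eta|d_{j-1}(t_1)|>|f(t_1)|$, so one of $f\pm\eta d_{j-1}$ has more sign changes than $f$. Starting from $f=d_k=d$ and repeating this step $k$ times gives $\mathrm S^-(d)+k\le k$. ∎

Replacing $c$ by $-c$ reverses both the sign of $d$ and the sign of the feedback. Thus the normalization $d\ge0$ selects one sign of feedback. If $\lambda_1>\dots>\lambda_{k+1}$, we define the *breakaway gain*
$$\kappa^*=\frac1{\max\{0,\gamma_1,\dots,\gamma_k\}}\in(0,\infty],\qquad \gamma_j=\inf_{\lambda_{j+1}<\mu<\lambda_j}G(\mu).$$
If $\gamma_j>0$, the root locus branches starting at $\lambda_j$ and $\lambda_{j+1}$ approach each other, and no real pole is left between these points for $\kappa>1/\gamma_j$.

**Assumption 1.** $\mathcal H_g$ is $k$-variation bounding, $d\ge0$, $\lambda_1>\dots>\lambda_{k+1}$, and $0<\beta<\kappa^*$.

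This assumption involves only the open loop. We exploit it through the following expansion.

**Lemma 2.** Let $\mathcal H_g$ be $k$-variation bounding, and let $W(z)=\prod_{i=1}^k(\nu_i-z)$ with distinct $\nu_i>\lambda_{k+1}$. Then
$$M_\kappa(z):=\frac{Q(z)(1-\kappa G(z))}{W(z)}=1+\sum_{i=1}^k\frac{w_i(\kappa)}{z-\nu_i}-\kappa K(z), \tag{2}$$
where $K(z)=\sum_{t\ge1}h(t)z^{-t}$ converges for $|z|>\lambda_{k+1}$, and $h$ is nonzero and has the same weak sign as $d$.

*Proof.* The function $QG$ is a polynomial plus the transform of $d$. For $|z|<\min_i\nu_i$, we have $1/W=\sum_{m\ge0}a_mz^m$ with $a_m\ge0$ and $a_0>0$. In the annulus $\lambda_{k+1}<|z|<\min_i\nu_i$, the coefficient of $z^{-t}$ in $QG/W$ is therefore
$$h(t)=\sum_{m\ge0}a_m\,d(t+m),\qquad t\ge1 .$$
The function $M_\kappa+\kappa K$ has at most simple poles at the $\nu_i$, has no other poles, and equals $1$ at infinity. ∎

Under Assumption 1, with $\lambda_0=\infty$, the *gaps*
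$$\Gamma_j=\{\mu\in(\lambda_{j+1},\lambda_j):\ \beta G(\mu)<1\},\qquad j\in(0:k),$$
are open and nonempty. There are $k+1$ gaps, while $W$ has $k$ roots. We place one root in each gap but one.

**Proposition 2.** Let Assumption 1 hold. Fix $j\in(0:k)$ and points $\mu_i\in\Gamma_i$ for $i\in(0:k)\setminus\{j\}$, and let $W=\prod_{i\ne j}(\mu_i-z)$. Put $\mu_{-1}=\infty$ and $\mu_{k+1}=\lambda_{k+1}$, and expand
$$M_\kappa(z)=\sum_{t\in\mathbb Z}m_\kappa(t)z^{-t},\qquad \mu_{j+1}<|z|<\mu_{j-1}.$$
Then, for all $\kappa\in[0,\beta]$:

1. $m_\kappa(t)\le0$ for $t\ne0$, with strict inequality for $t\ge1$ if $j<k$;
2. $M_\kappa(\mu)=m_\kappa(0)-\sum_{t\ne0}|m_\kappa(t)|\mu^{-t}>0$ for all $\mu\in\Gamma_j$.

*Proof.* On $\Gamma_i$, we have $1-\kappa G>0$, and $Q$ has the sign $(-1)^{k-i}$. On $\Gamma_j$, $W$ has the sign $(-1)^{k-j}$, so $M_\kappa>0$ there. The residue of $M_\kappa$ at $\mu_i$ is
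$$-\frac{Q(\mu_i)(1-\kappa G(\mu_i))}{\prod_{l\in(0:k)\setminus\{i,j\}}(\mu_l-\mu_i)}. \tag{3}$$
The denominator has $k-i$ negative factors if $i>j$, and $k-i-1$ if $i<j$. Hence (3) is negative for $i>j$ and positive for $i<j$. In the annulus,
$$\frac1{z-\mu_i}=\sum_{t\ge1}\mu_i^{t-1}z^{-t}\quad(i>j),\qquad \frac1{z-\mu_i}=-\sum_{t\le0}\mu_i^{t-1}z^{-t}\quad(i<j).$$
Both claims now follow from (2) and $h\ge0$. ∎

The two properties say that $z\mapsto M_\kappa(\mu z)$ is a Zames–Falb multiplier [3], [4]. Thus, at every rate $\mu$ in a gap, the return difference $1-\kappa G=M_\kappa/M_0$ is a quotient of two such multipliers.

In particular, $M_\kappa$ has no zero on $|z|=\mu\in\Gamma_j$, and so neither has $p_\kappa$. By continuity in $\kappa$, exactly $j$ roots of $p_\kappa$ lie outside this circle. For $j\in(1:k)$, the root $\lambda_j(\kappa)$ is therefore alone in an annulus, and hence stays real and positive.

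For $j\in(1:k+1)$, let $[l_j,r_j]$ be the interval with endpoints $\lambda_j$ and $|\lambda_j(\beta)|$, and put $l_0=\infty$. We have shown that $\Gamma_j\subset(r_{j+1},l_j)$. The latter interval contains no root of $p_0p_\beta$, so $1-\beta G$ keeps its sign there. Hence
$$\Gamma_j=(r_{j+1},l_j),\qquad j\in(0:k), \tag{4}$$
and the intervals $[l_j,r_j]$ are disjoint. The next lemma uses this disjointness to control the phase of $1-\beta G$.

**Lemma 3.** Let $0<l<r$. Let $\Phi$ be real rational with $\Phi(\infty)=1$, and analytic with $\operatorname{Re}\Phi>0$ in $|z|>l$. Then $\Phi(z)\big(\frac{z-r}{z-l}\big)^{\pm1}$ has positive real part in $|z|>r$.

*Proof.* Since $1/\Phi$ satisfies the same hypotheses, it suffices to treat the exponent $+1$. By the Herglotz representation, $\Phi$ is an average of the functions $(z^2-l^2)/(z^2-2lz\cos\omega+l^2)$ with respect to a probability measure in $\omega$. Multiplying one of them by $(z-r)/(z-l)$ and taking the reciprocal gives a convex combination of
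$$\frac{z+l}{z-r}\qquad\text{and}\qquad\frac{(z-l)^2}{(z+l)(z-r)}.$$
Let $|z|>r$ and, by symmetry, $\operatorname{Im}z\ge0$. Let $\theta_1,\theta_2\ge0$ be the angles subtended at $z$ by $[-l,l]$ and $[l,r]$. Thales' theorem gives $\theta_1+\theta_2<\pi/2$. The two functions have the arguments $-(\theta_1+\theta_2)$ and $\theta_1-\theta_2$, so both have positive real part. This property is preserved by averages and reciprocals. ∎

**Theorem 1.** Under Assumption 1, the following are equivalent:

1. $A$ and $A_\beta$ are Schur.
2. $A$ is Schur and $\operatorname{Re}(1-\beta G(z))>0$ on $|z|=1$.
3. The matrices $A_\kappa$, $\kappa\in[0,\beta]$, have a common strict quadratic Lyapunov function.
4. System (1) is absolutely stable in $[0,\beta]$.

*Proof.* The implications 2 ⇒ 3 ⇒ 4 ⇒ 1 are standard (Proposition 1). For 1 ⇒ 2, we show that Assumption 1 alone implies
$$\operatorname{Re}(1-\beta G(z))>0\qquad\text{for }|z|>r_1. \tag{5}$$
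Apply Lemma 2 with $\nu_i=\lambda_i(\beta)$ and $\kappa=\beta$. All residues $w_i(\beta)$ vanish, so
$$1-\beta G(z)=(1-\beta K(z))\prod_{i=1}^k\frac{z-\lambda_i(\beta)}{z-\lambda_i}.$$
For $\mu\in\Gamma_k$, the left side and the product are positive, so $\beta K(\mu)<1$. As $h\ge0$, it follows that $|\beta K(z)|<1$ for $|z|>r_{k+1}$. Hence $1-\beta K$ has positive real part there. The $i$-th factor of the product is $\big(\frac{z-r_i}{z-l_i}\big)^{\pm1}$, where $r_{i+1}<l_i<r_i$. Applying Lemma 3 successively for $i=k,\dots,1$ proves (5). ∎

If variation bounding holds throughout a sector, the remaining parts of Assumption 1 follow from it.

**Corollary 1.** Let $\alpha<\beta$, and let the Hankel operator of $(A_\kappa,b,c)$ be $k$-variation bounding for every $\kappa\in[\alpha,\beta]$.

1. If $\alpha<\alpha'<\beta'<\beta$, then $(A_{\alpha'},b,c)$ or $(A_{\beta'},b,-c)$ satisfies Assumption 1 with the gain bound $\beta'-\alpha'$.
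2. If $A_\alpha$ and $A_\beta$ are Schur, then $\operatorname{Re}(p_\beta/p_\alpha)>0$ for $|z|\ge1$, and (1) is absolutely stable in $[\alpha,\beta]$.

*Proof.* By Lemma 1, $\lambda_j(\kappa)=|\lambda_j(\kappa)|$ for $j\le k+1$, so these functions are continuous. They are injective, because different gains have no pole in common. Hence they are monotone and map $(\alpha,\beta)$ onto open intervals.

A common point of two of these intervals is a multiple root of some $p_\kappa$, and so a root of the nonzero Wronskian of $p_\alpha$ and $p_\beta$. Open intervals with finitely many common points are disjoint. Thus there are constants $\mu_j$, $j\in(1:k)$, with $\lambda_{j+1}(\kappa)<\mu_j<\lambda_j(\kappa)$ on $(\alpha,\beta)$. Since $p_\kappa(\mu_j)\neq 0$ there, $p_{\beta'}(\mu_j)/p_{\alpha'}(\mu_j)>0$. At the gain $\beta'-\alpha'$, the two systems in the first item have the return differences $p_{\beta'}/p_{\alpha'}$ and $p_{\alpha'}/p_{\beta'}$. This gain is therefore below the breakaway gain of both.

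It remains to check the sign of $d$. Let
$$\Phi(z)=\frac{p_{\beta'}(z)}{p_{\alpha'}(z)}\prod_{i=1}^k\frac{z-\lambda_i(\alpha')}{z-\lambda_i(\beta')}.$$
If $d\le0$ for the first system, Lemma 2 with $\nu_i=\lambda_i(\beta')$ gives $\Phi(\mu)>1$ for large $\mu$. If $d\le0$ for the second, then likewise $1/\Phi(\mu)>1$. So one of the two has $d\ge0$.

For the second item, let $\rho=\max\{\lambda_1(\alpha),\lambda_1(\beta)\}<1$. By (5) and the monotonicity of $\lambda_1(\cdot)$, we have $\operatorname{Re}(p_{\beta'}/p_{\alpha'})>0$ for $|z|>\rho$. In the limit, $\operatorname{Re}(p_\beta/p_\alpha)\ge0$ there. The value at infinity is $1$, so the inequality is strict by the minimum principle. Proposition 1 completes the proof. ∎

By a loop transformation, the first item also makes Theorems 2 and 3 below available for gains and slopes in $[\alpha',\beta']$.

### A. Dominant Modes

We now drop stability and consider
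$$x(t+1)=A_{\kappa(t)}x(t),\qquad \kappa:\mathbb Z\to[0,\beta]. \tag{6}$$
The circle criterion may fail in the inner gaps (Example 3), so we work directly with the multipliers.

**Theorem 2.** Let Assumption 1 hold. For every gain sequence, (6) has entire solutions $x_1,\dots,x_k$ with the following properties. Here $\varepsilon\in(0,l_k)$ is arbitrary, and $C$ depends on $\varepsilon$ but not on the gain sequence.

1. $cx_j(t)>0$ for all $t\in\mathbb Z$.
2. For $t\ge s$,
$$C^{-1}(l_j-\varepsilon)^{t-s}\le\frac{\|x_j(t)\|}{\|x_j(s)\|}\le C(r_j+\varepsilon)^{t-s}.$$
3. Every solution on $t\ge0$ has the form $x=\sum_{j=1}^ka_jx_j+x_*$, with constants $a_j$ and $\|x_*(t)\|\le C(r_{k+1}+\varepsilon)^t\|x(0)\|$.

*Proof.* **Step 1: invertibility in each gap.** Fix $j\in(0:k)$ and the multipliers of Proposition 2, and let $\mu\in\Gamma_j$. We also write $\kappa$ for multiplication by the gain sequence. On $\ell_\mu$, the operator $L=M_0(q)(I-G(q)\kappa)$ is given by
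$$(Ly)(t)=\sum_s m_{\kappa(s)}(t-s)\,y(s). \tag{7}$$
Each column of $L$ thus involves only one value of the gain. Write $L=(I-B)\Delta$, where $\Delta$ is the diagonal part of $L$. The operator norm on $\ell_\mu$ is the supremum of the weighted column sums, so Proposition 2 gives
$$\|B\|\le\max_{\kappa\in[0,\beta]}\Big(1-\frac{M_\kappa(\mu)}{m_\kappa(0)}\Big)<1.$$
Hence $L$ is invertible by a Neumann series. So is $I-G(q)\kappa$, because $M_0$ has no zero on $|z|=\mu$.

Let $(\mathcal Tx)(t)=x(t+1)-A_{\kappa(t)}x(t)$ and $R=(qI-A)^{-1}$. Then $\mathcal T$ is invertible on $\ell_\mu$, with
$$\mathcal T^{-1}=R+Rb\,\kappa\,L^{-1}M_0(q)\,cR.$$
Its norm is bounded uniformly in the gain sequence. The formula also shows that the matrix entries of $\mathcal T^{-1}$ do not depend on $\mu\in\Gamma_j$.

**Step 2: the splitting.** We use the standard passage from invertibility to an exponential dichotomy [21, Section 7.6]. Let $\mathcal S_j(s)$ be the set of values $x(s)$ of solutions on $t\ge s$ with finite $\ell_\mu$ norm. Define $\mathcal U_j(s)$ in the same way from solutions on $t\le s$.

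For $\xi\in\mathbb R^n$, let $w=\mathcal T^{-1}(\xi\mathbf 1_{\{s-1\}})$ and $\Pi_j(s)\xi=w(s)$. Then
$$\xi=w(s)-A_{\kappa(s-1)}w(s-1)\in\mathcal S_j(s)+\mathcal U_j(s).$$
If $x$ is a forward solution as above with $x(s)=\xi$, then $w=x\mathbf 1_{t\ge s}$. If it is a backward one, then $w=-x\mathbf 1_{t<s}$. Hence $\Pi_j(s)$ is the projection onto $\mathcal S_j(s)$ along $\mathcal U_j(s)$. Moreover, the backward solution is unique, and neither it nor the two spaces depend on $\mu\in\Gamma_j$. For every such $\mu$, these solutions satisfy
$$\|x(t)\|\le C_\mu\,\mu^{t-s}\|x(s)\| \tag{8}$$
on $t\ge s$ and on $t\le s$, respectively.

If $\kappa$ is replaced by $\tau\kappa$, the projection depends continuously on $\tau\in[0,1]$. Its rank is thus the same as for $\tau=0$, so $\dim\mathcal U_j(s)=j$. Since $\Gamma_j$ lies below $\Gamma_{j-1}$, we have $\mathcal S_j\subset\mathcal S_{j-1}$ and $\mathcal U_{j-1}\subset\mathcal U_j$. Therefore
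$$\mathcal S_0=\mathbb R^n,\qquad \mathcal S_{j-1}=(\mathcal U_j\cap\mathcal S_{j-1})\oplus\mathcal S_j,\quad j\in(1:k),$$
and each intersection is a line.

Let $x_j$ be the entire solution through a nonzero point of this line at time $0$, continued backward as above. By (4) and (8), it satisfies the second item. The third item follows with $x_*(0)=\Pi_k(0)x(0)$. As the gaps are open, we also obtain the following characterization. For any $\mu_-\in\Gamma_j$ and $\mu_+\in\Gamma_{j-1}$, an entire solution is a multiple of $x_j$ if and only if
$$\|x(t)\|\le C(\mu_-^t+\mu_+^t),\qquad t\in\mathbb Z, \tag{9}$$
for some $C$. We normalize $\|x_j(0)\|=1$, so that $C$ can be chosen independently of the gain sequence.

**Step 3: a maximum principle.** Fix $j\in(1:k)$ and put $y=cx_j$. Take the multipliers for the gap $\Gamma_{j-1}$, whose annulus is $\mu_j<|z|<\mu_{j-2}$, and choose $\mu_->\mu_j$ in (9). Rational functions without poles in this annulus act by absolutely convergent convolutions on sequences satisfying (9). The function $M_0/p_0=Q/(Wp_0)$ is one of them. Applying it to the input–output equation $p_0(q)y=(p_0G)(q)(\kappa y)$ gives $Ly=0$, with $L$ as in (7).

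Suppose that $y\ge0$ and $y(t)=0$ for some $t$. Since $j-1<k$, we have $m_\kappa(\tau)<0$ for all $\tau\ge1$. Thus $(Ly)(t)=0$ forces $y(s)=0$ for all $s<t$. By observability $x_j(t-n)=0$, which contradicts the second item. Hence $y\ge0$ implies $y>0$.

**Step 4: positivity.** Give $[0,\beta]^{\mathbb Z}$ the compact topology of pointwise convergence. Along a convergent sequence of gains, the normalized modes have pointwise convergent subsequences by (9). Every limit again satisfies (9), so it is the normalized mode of the limiting gain, up to sign. Consequently, $y(0)y(1)$ is a continuous function of the gain sequence. Its minimum $\omega(\tau)$ over $[0,\tau]^{\mathbb Z}$ is then continuous in $\tau\in[0,\beta]$.

By shift invariance, $\omega(\tau)>0$ holds exactly when $y$ has one strict sign for all gains in $[0,\tau]^{\mathbb Z}$. We have $\omega(0)>0$, because $y$ is then a nonzero multiple of $\lambda_j^t$. Suppose that $\tau$ is the first zero of $\omega$. Every gain sequence in $[0,\tau]^{\mathbb Z}$ is a limit of sequences with a smaller bound, so its mode satisfies $y\ge0$ after a choice of sign. Step 3 gives $y>0$, and hence $\omega(\tau)>0$, a contradiction. Thus $\omega(\beta)>0$, which proves the first item. ∎

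### B. Convergence and Entrainment

The difference of two solutions of (1) with slopes in $[0,\beta]$ solves (6). Since at most one of the intervals $[l_j,r_j]$ contains $1$, at most one mode can persist in a bounded difference.

**Theorem 3.** Let Assumption 1 hold, and let $\varphi$ have slopes in $[0,\beta]$. Suppose that each of $A$ and $A_\beta$ has at most $k$ eigenvalues in $|z|\ge1$.

1. The outputs of two distinct bounded entire solutions of (1) are strictly ordered, in the same order at all times.
2. If $\varphi$ and $v$ are $T$-periodic in $t$, then every solution that is bounded on $t\ge0$ converges to a $T$-periodic solution. For $T=1$, it converges to an equilibrium.

*Proof.* By hypothesis, $r_{k+1}<1$. Let $e$ be the difference of two bounded entire solutions. If $1\in\Gamma_j$ for some $j$, then $e(s)\in\mathcal U_j(s)\cap\mathcal S_j(s)=\{0\}$ for all $s$. Otherwise $1\in[l_j,r_j]$ for some $j\le k$. Then $e$ satisfies (9) and is a multiple of $x_j$. This proves the first item.

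For the second, let $e(t)=x(t+T)-x(t)$. It is a bounded solution of (6) on $t\ge0$ for a suitable gain sequence, which we extend by zero. Write $e=\sum_ja_jx_j+x_*$ as in Theorem 2. The term $x_*$ decays exponentially. If some $a_j$ is nonzero, take the smallest such $j$. Then $x_j$ dominates all other terms, so boundedness requires $l_j\le1$. Hence $r_i<1$ for $i>j$, and the other modes decay exponentially as well.

In either case, $y(t+T)-y(t)$ is the sum of a sequence of one sign and an absolutely summable sequence. For each $s$, the bounded sequence $y(s+mT)$ therefore converges as $m\to\infty$. By observability, $x(t)$ is a fixed linear function of the values of $y$, $\varphi(\cdot,y)$ and $v$ on $(t:t+n-1)$. So $x(s+mT)$ converges too, and the limit solves (1) by continuity. ∎

Next we show that $\kappa^*$ cannot be replaced by a larger bound. Replacing $g(t)$ by $\rho^tg(t)$, $\rho>0$, changes neither Assumption 1 nor $\kappa^*$. Hence every system with $\kappa^*<\infty$ can be scaled so that its breakaway occurs at $z=1$.

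**Proposition 3.** Let $\mathcal H_g$ be $k$-variation bounding with $d\ge0$, $\lambda_1>\dots>\lambda_{k+1}$ and $\kappa^*<\infty$. Suppose that $\lambda_{j+1}<1<\lambda_j$ and $G(1)=\gamma_j=1/\kappa^*$ for some $j\in(1:k)$. Then the conclusions of Theorem 3 hold for every $\beta\in(0,\kappa^*)$ and fail for every $\beta>\kappa^*$.

*Proof.* For $\beta<\kappa^*$, we have $1\in\Gamma_j$, so Theorem 3 applies.

For the converse, choose $\mu_i\in(\lambda_{i+1},\lambda_i)$, $i\ne j$, with $\kappa^*G(\mu_i)\le1$ and with strict inequality for $i=0$. By (2) and (3), $m_{\kappa^*}(t)\le0$ for $t\ne0$ and $m_{\kappa^*}(-1)<0$. Since $M_{\kappa^*}(1)=0$,
$$\operatorname{Re}M_{\kappa^*}(e^{\mathrm i\theta})\ge|m_{\kappa^*}(-1)|\,(1-\cos\theta).$$
So $z=1$ is the only pole of $G_*=G/(1-\kappa^*G)$ on the unit circle, and its order is at most two. As $G$ has a positive local minimum there, $G_*(z)\sim-a/(z-1)^2$ with $a>0$.

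Let $f_T(z)=z^{T-1}/(1+z^T)$. The number $\zeta_T=cf_T(A_{\kappa^*})b$ is the sum of the residues of $f_TG_*$ at the poles of $G_*$. The $f_T$ are locally uniformly bounded off the unit circle, $f_T(1)=1/2$ and $f_T'(1)=(T-2)/4$. Hence $\zeta_T=-aT/4+O(1)$. For large $T$, the number $\delta=-1/\zeta_T$ lies in $(0,\beta-\kappa^*)$, and
$$\det\big(I+A_{\kappa^*}^{T-1}A_{\kappa^*+\delta}\big)=\det\big(I+A_{\kappa^*}^T\big)(1+\delta\zeta_T)=0.$$
Consider the $T$-periodic gain that equals $\kappa^*+\delta$ at multiples of $T$ and $\kappa^*$ otherwise. It admits a nonzero entire solution with $x(t+T)=-x(t)$, which violates both conclusions. ∎

### C. Continuous Time

Aizerman posed his conjecture for differential equations. Consider $\dot x=Ax+b\varphi(t,cx)$ with $(A,b,c)$ minimal, and let $g_\kappa(t)=ce^{A_\kappa t}b$. We call the Hankel operator $u\mapsto\int_0^\infty g_\kappa(\cdot+\tau)u(-\tau)\,d\tau$ *$k$-variation bounding* if bounded continuous inputs with at most $k$ sign changes give outputs with at most $k$ sign changes.

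**Corollary 2.** Suppose that, for every $\kappa\in[\alpha,\beta]$, $A_\kappa$ is Hurwitz and this Hankel operator is $k$-variation bounding. Then $\operatorname{Re}(p_\beta(s)/p_\alpha(s))>0$ for $\operatorname{Re}s\ge0$, and the loop is absolutely stable in $[\alpha,\beta]$.

*Proof.* Choose $\varepsilon>0$ such that all $A_\kappa+\varepsilon I$ are Hurwitz, and let $0<\eta<1/\varepsilon$. The matrices $B_\kappa=(I-\eta(A_\kappa+\varepsilon I))^{-1}$ are Schur. Put
$$\chi(\kappa)=1-\eta(\kappa-\alpha)cB_\alpha b=\det B_\alpha/\det B_\kappa>0.$$
The Sherman–Morrison formula gives $B_\kappa=B_\alpha+\psi(\kappa)B_\alpha bcB_\alpha$, where $\psi(\kappa)=\eta(\kappa-\alpha)/\chi(\kappa)$ is continuous and increasing. It also gives $B_\alpha b=\chi B_\kappa b$ and $cB_\alpha=\chi cB_\kappa$.

Close the discrete-time system $(B_\alpha,B_\alpha b,cB_\alpha)$ with the gain $\psi(\kappa)$. Its Hankel matrix has the entries
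$$\chi^2cB_\kappa^{i+j+2}b=\chi^2\int_0^\infty\!\!\int_0^\infty e_i(t)\,g_\kappa(t+\tau)\,e_j(\tau)\,d\tau\,dt,\qquad i,j\ge0,$$
where $e_i(t)=t^ie^{(\varepsilon-1/\eta)t}/(i!\,\eta^{i+1})$. The kernel $e_i(t)$ is totally positive, so neither summation nor integration against it increases the variation [19, Chapter 5]. This Hankel matrix is therefore $k$-variation bounding.

By Corollary 1, $\det(zI-B_\beta)/\det(zI-B_\alpha)$ has positive real part for $|z|\ge1$. For $1/z=1-\eta(s+\varepsilon)$, this quotient equals $p_\beta(s)/(\chi(\beta)p_\alpha(s))$. As $\eta\downarrow0$, the discs $|1-\eta(s+\varepsilon)|\le1$ cover $\operatorname{Re}s>-\varepsilon$. This proves the inequality, and the continuous-time circle criterion [20] gives absolute stability. ∎

## IV. EXAMPLES

**Example 1 (thermal chain).** The three-node model in [18] has, up to rounding,
$$G(z)=\frac{-0.0737\,(z-1.196)(z-0.363)}{(z-0.937)(z-0.719)(z-0.352)}.$$
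For $0<\kappa\le7$, the signs of $p_\kappa$ at $0,\lambda_3,\lambda_2,\infty$ are $-,+,-,+$. So all three poles are positive, and the smallest lies below $\lambda_3$. The poles also stay real and positive for small $\kappa\le0$. By (V2) and Corollary 1, Theorem 3 applies with $k=2$ to slopes in $[0,5]$.

Since $G(1)\approx0.8$, the unforced loop with $\varphi(y)=5\tanh y$ has three equilibria. Under any periodic forcing, its solutions are bounded, because $A$ is Schur and $\varphi$ is bounded. Hence all of them entrain.

**Example 2 (inverse response and complex poles).** Let $1.2^{-t}g(t)$, $t\ge1$, be the sequence $1,-2,-3,-4,-4,\dots$. Then
$$G(1.2z)=\frac{z^3-3z^2-z-1}{z^3(z-1)}.$$
As $|g|$ is log-concave on $t\ge2$, all Hankel $2$-minors of $g(t)e^{-\varepsilon t^2}$ are negative for $\varepsilon>0$. So $\mathcal H_g$ is $1$-variation bounding by (V1). Moreover, $\lambda_1=1.2$, $\lambda_2=0$, $d\ge0$ and $G(0.8)=27.375$. Assumption 1 thus holds with $\beta=1/30$, and $r_2<0.8$, so Theorem 3 applies.

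The impulse response changes sign. The poles at $\kappa=\beta$ are $1.2$ times the roots of $30z^4-31z^3+3z^2+z+1$, two of which are non-real. This loop therefore belongs to neither classical class.

**Example 3 (unrestricted slopes).** Let $A$ be Schur, $n\ge2$, and $g$ positive and log-convex. Applying (V1) to $g(t)e^{\varepsilon t^2}$ shows that $\mathcal H_g$ is $1$-variation bounding. The ratio $g(t+1)/g(t)$ increases to $\lambda_1$, so $d\ge0$ and $\lambda_1$ is a simple pole with positive residue. Hence $\gamma_1=-\infty$, $\kappa^*=\infty$ and $r_2<\lambda_1<1$. Theorem 3 then holds for every nondecreasing, uniformly Lipschitz nonlinearity.

For instance, let $2^tg(t)$ be $64,8,2,1,1,\dots$ and $\beta=1$, so that
$$G(z/2)=\frac1{z-1}+\frac{63}z+\frac7{z^2}+\frac1{z^3}.$$
For $z=\mu e^{\mathrm i\pi/6}$ with $0<\mu<1$, the real part of this expression exceeds $50$. The circle criterion for $1$-dominance (see [14] for its continuous-time form) requires $\operatorname{Re}(1-\beta G)>0$ on a circle with radius in $\Gamma_1$. It fails on every such circle.

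**Example 4 (role of the hypotheses).** Let
$$A=\begin{bmatrix}0&1\\0&0.1\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\end{bmatrix},\qquad c=\begin{bmatrix}-0.81&1.7\end{bmatrix},\qquad\beta=1.$$
All parts of Assumption 1 hold with $k=1$, except for $\beta<\kappa^*$. Here $p_1=(z-0.9)^2$. The real monic quadratics with roots in $|z|\le0.9$ form a convex set, so all constant gains in $[0,1]$ give poles in that disc. However, $A_0A_1^2$ has the eigenvalue $-1.215$, with eigenvector $(1,\,0.1)^{\mathsf T}$. The gain bound in Theorem 1 therefore cannot be omitted.

Now add $\varepsilon/(z-0.95)$ to $G$. For small $\varepsilon>0$, all constant gains in $[0,1]$ give stable loops with a simple positive dominant pole, while the same periodic gain still destabilizes. So a real dominant root locus cannot replace variation bounding.

## V. CONCLUSION

For a $k$-variation bounding system with distinct dominant poles, with the appropriate sign of feedback and below the breakaway gain, the return difference is a quotient of Zames–Falb multipliers in each of $k+1$ spectral gaps. The outer gap yields Aizerman's conjecture. The inner gaps yield modes with positive outputs and, if at most $k$ poles fail to be stable, entrainment of all bounded solutions. Hence the linear certificate of [18], together with a root locus computation on the real axis, certifies global properties of nonlinear loops. Loops with several nonlinearities and the oscillatory regime beyond the breakaway gain remain open.
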